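# Sharp generalization bounds from protective and prohibitive subsets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider generalization bounds that predict the number of test errors from the number of protective training objects, that is, from the size of a stable compression set. We show that the worst-case failure probability of such a bound equals, up to an absolute constant factor, the value of an explicit linear program. The main step settles the order of magnitude in a problem of Tuza from 1987: the largest weakly cross-intersecting system of pairs of sets of sizes $q$ and $t$ has $\Theta\bigl((q+t)^{q+t}/(q^qt^t)\bigr)$ members. Consequently, the hypergeometric tails that describe model sets of classifiers can underestimate the probability of overfitting by a factor of order $\sqrt{qt/(q+t)}$, and by no more.

## 1 Introduction

The combinatorial theory of overfitting looks for generalization bounds that are not overestimated. Its main tool is the principle of protective and prohibitive subsets (Vorontsov, 2010, Vorontsov et al., 2011): a classifier is learned when certain objects fall into the training sample and certain others stay out of it. The principle gives exact hypergeometric formulas for monotonic chains and lattices. For a general set of classifiers it gives a sum whose terms depend on hidden data. The learner can, however, observe the number $q$ of protective objects. We ask exactly what this number implies about the number $t$ of test errors.

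The same structure is studied under the names of *stable compression* (Bousquet et al., 2020, Hanneke and Kontorovich, 2021) and *preference* (Campi and Garatti, 2023). The tightest upper bounds compare the training sample with its subsamples. Exactly solved cases, such as lattices and convex programs (Campi and Garatti, 2008), give hypergeometric or binomial tails. For a prescribed $q$ these two kinds of results can differ by a factor of order $\sqrt q$.

Behind this gap is a problem in extremal set theory. Pairs $(B_i,E_i)$ of disjoint sets are *weakly cross-intersecting* if, for all $i\ne j$, at least one of $B_i\cap E_j$ and $B_j\cap E_i$ is nonempty. For protective subsets $B_i$ and prohibitive subsets $E_i$, this says that no sample satisfies the conditions of two different pairs. Let $g(q,t)$ be the largest number of such pairs with $|B_i|=q$ and $|E_i|=t$.

If both intersections must be nonempty, the maximum is $\binom{q+t}{q}$ (Bollobás, 1965). The same value holds if $B_j\cap E_i\neq\varnothing$ is required only for $i<j$ (Frankl, 1982, Kalai, 1984), which corresponds to a learner with a fixed order of preference. Without such an order, Tuza (1987) proved that

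$$g(q,t)\le G(q,t)\equiv\frac{(q+t)^{q+t}}{q^q\,t^t}.$$

Király et al. (2012) constructed $(2-o(1))\binom{q+t}{q}$ pairs and asked whether the factor 2 can be exceeded. Wagner (2021) exceeded it in a small case by computer. To our knowledge, no construction has beaten the binomial coefficient by an unbounded factor, whereas $G$ exceeds it by a factor of order $\sqrt{\min(q,t)}$.

In this work we show that the upper bounds are the correct ones. First, $g(q,t)\ge c\,G(q,t)$ with an absolute constant $c>0$. Second, Tuza's inequality is, up to a constant, the only linear restriction on systems containing pairs of different sizes. Third, the subsampling argument is optimal, up to a constant in the failure probability, for every bound of the kind considered here.

Section 2 fixes notation, and section 3 proves the upper bounds by known methods. Sections 4 and 5 contain the new construction. Section 6 applies it to Tuza's problem, and section 7 to the probability of overfitting.

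## 2 Definitions and notation

We work in the permutational framework. A set $\mathbb X$ of $L$ objects is split uniformly at random into a training sample $X$ of size $\ell$ and a test sample $\bar X$ of size $k=L-\ell$. A classifier $a$ errs on a fixed subset of $\mathbb X$, and $n(a,X)$ counts its errors on $X$. A learning algorithm $\mu$ assigns a classifier $\mu X$ to every subset $X\subseteq\mathbb X$. Write
$$h_L^{\ell,m}(s)=\tbinom ms\tbinom{L-m}{\ell-s}\big/\tbinom L\ell,\qquad H_L^{\ell,m}(s)=\sum_{i\le s}h_L^{\ell,m}(i).$$

**Stable algorithms.** An algorithm is *stable* if it also returns a protective subset $\kappa X\subseteq X$ such that:

1) $\kappa Y=\kappa X$ and $\mu Y=\mu X$ whenever $\kappa X\subseteq Y\subseteq X$;
2) $\mu X$ makes no errors on $X\setminus\kappa X$.

Thus training errors are allowed and are counted as protective objects.

For example, suppose that the principle of protective and prohibitive subsets holds exactly: for every $X\subseteq\mathbb X$, we have $\mu X=a$ if and only if $X$ contains $X_a$ and avoids $X'_a$. Then $\mu$ is stable, with $\kappa X$ consisting of $X_a$ and the training errors of $a$.

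**Bounds.** A *bound* is a positive integer function $T$ on a nonempty set $J\subseteq\{0,\dots,\ell\}$. It *fails* on $X$ if
$$q=|\kappa X|\in J\quad\text{and}\quad n(\mu X,\bar X)\ge T(q).$$
Let $Q(T)$ be the largest failure probability over all sets of classifiers and all stable algorithms. A bound is *regular* if
$$kq/\ell\le T(q)\le\min\{k,\ L/2-q\}\quad\text{for all }q\in J.$$
The left inequality says that the predicted test error rate is at least the observed fraction of protective objects.

**Packings.** For disjoint $B,E\subseteq\{1,\dots,n\}$, the *subcube* $[B,E]$ consists of the vectors $z\in\{0,1\}^n$ equal to 1 on $B$ and to 0 on $E$. These coordinates are *fixed*, and the others are *free*. The *type* of the subcube is $\tau=(q,t)=(|B|,|E|)$, and $|\tau|=q+t$.

A *packing* is a family of pairwise disjoint subcubes. Packings are exactly the weakly cross-intersecting systems. Hence $g(q,t)$ is the largest size of a packing of type $(q,t)$ in a cube of any dimension.

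Under the *$p$-measure*, coordinates are independent and equal to 1 with probability $p$. A subcube of type $\tau$ has $p$-measure
$$f_\tau(p)=p^q(1-p)^t.$$
This is largest at $p_\tau=q/|\tau|$, where it equals $1/G(\tau)$; we set $0^0=1$.

Identify samples with their indicator vectors. A uniform $m$-element subset of $\mathbb X$ lies in a given subcube of type $(q,t)$ with probability
$$P_m(q,t)=\tbinom{L-q-t}{m-q}\big/\tbinom Lm .$$
Finally, for $q,t\ge1$ the standard Stirling estimates give
$$\sqrt{\frac{2\pi qt}{q+t}}\binom{q+t}{q}\le G(q,t)\le\sqrt{\frac{8qt}{q+t}}\binom{q+t}{q}.\tag{1}$$

## 3 Tuza's bound and the subsampling bound

The measures of disjoint subcubes sum to at most one. So a packing with $N_\tau$ subcubes of type $\tau$ satisfies Tuza's inequality
$$\sum_\tau N_\tau f_\tau(p)\le1\quad\text{for all }p\in[0,1].\tag{2}$$
Taking $p=p_\tau$ gives $g\le G$.

The analogous argument for stable algorithms leads to the linear program
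$$W(T)=\min\Bigl\{\sum_{m=0}^{\ell}\lambda_m:\ \lambda_m\ge0,\ \ \sum_{m=0}^\ell\lambda_mP_m(q,T(q))\ge P_\ell(q,T(q))\ \text{ for all }q\in J\Bigr\}.\tag{3}$$
The next theorem is a permutational form of the method of Campi and Garatti (2023). Their bound corresponds to equal weights on all sample sizes below $\ell$.

**Theorem 1 (subsampling bound)** *For any regular bound, $Q(T)\le W(T)$.*

**Proof:** Let $B=\kappa X$ for a training sample $X$ on which the bound fails. Put $q=|B|$. Let $E$ be the set of errors of $\mu B$ outside $B$. Then $t=|E|=n(\mu X,\bar X)\ge T(q)$.

Every set $Y$ with $\kappa Y=B$ lies in $[B,E]$. By stability, the corresponding sets $Y\setminus B$ form a family closed under taking subsets. The fraction of $j$-element subsets of $\mathbb X\setminus(B\cup E)$ in this family does not increase with $j$, as one sees by deleting a random element. Writing $\mathsf P_m$ for the uniform distribution on $m$-element sets, we obtain for $m\le\ell$
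$$\frac{\mathsf P_m[\kappa Y=B]}{\mathsf P_\ell[\kappa Y=B]}\ge\frac{P_m(q,t)}{P_\ell(q,t)}\ge\frac{P_m(q,T(q))}{P_\ell(q,T(q))}.$$
The last inequality holds because increasing $t$ by one multiplies the ratio by $(L-m-t)/(L-\ell-t)\ge1$.

For any feasible $\lambda$, it follows that $\mathsf P_\ell[\kappa Y=B]\le\sum_m\lambda_m\mathsf P_m[\kappa Y=B]$. Summing over $B$ bounds the failure probability by $\sum_m\lambda_m$. ■

## 4 Free coordinates with prescribed values

To approach (2), we need many packings that each cover most of the cube, but fix different numbers of ones at every point they share. This requires control over the values of the free coordinates. We show that such control is possible when there are many coordinates to choose from.

Our tool is the following theorem of Pippenger and Spencer (1989), in the maximum-degree form given by Kahn (1996).

**Theorem 2 (edge colouring)** *For every integer $r\ge2$ and every $\eta>0$ there is $\Delta_0$ with the following property. Suppose that an $r$-uniform hypergraph has maximum degree at most $\Delta$, where $\Delta\ge\Delta_0$, and that any two edges share at most one vertex. Then its edges split into at most $(1+\eta)\Delta$ matchings.*

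Let $\Gamma$ be a finite alphabet with at least two letters. A *line in direction $i$* is a set of $|\Gamma|$ words in $\Gamma^N$ that agree outside position $i$. Suppose that each word $u$ has a *target* $o(u)\in\Gamma\cup\{\bot\}$. A line in direction $i$ is *obedient* if $u_i=o(u)$ for every word $u$ on it. Viewing a line as a choice made without seeing one coordinate is familiar from hat guessing games (Butler et al., 2008).

**Lemma 3** *For all $\gamma_0,\eta\in(0,1)$ there is $N$ with the following property. Let $\beta$ be a probability distribution on $\Gamma$, and let $Z\ge1$. Suppose that the words in $\Gamma^N$ have independent targets with*
$$\mathsf P[o(u)=c]=\gamma_c\ge\max\{\gamma_0,\ \beta_c/Z\}\quad\text{for all }c\in\Gamma.$$
*Then, depending on the targets, one can choose disjoint obedient lines whose union has expected $\beta^N$-measure at least $(1-\eta)/Z$.*

**Proof:** Put $r=|\Gamma|\le1/\gamma_0$ and $\eta'=\eta/3$. Each line is obedient with probability $\pi=\prod_c\gamma_c\ge\gamma_0^{1/\gamma_0}$. Let the *degree* of a word be the number of obedient lines through it. Call an obedient line *light* if all its words have degree at most $\Delta=(1+\eta')N\pi Z$.

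Fix a direction $i$. Choose a line in this direction by drawing the other letters independently from $\beta$, and condition on its being obedient. This conditioning does not change the distribution of those letters. Let $u$ be the word on the line with $u_i=c$.

For $j\ne i$, the line through $u$ in direction $j$ is obedient exactly when $u_j=c$ and its other $r-1$ words have the right targets. This has probability $\beta_c\pi/\gamma_c\le\pi Z$. These events are independent for different $j$, since the lines meet only at $u$. Hence the degree of $u$ is one plus a binomial variable of mean at most $N\pi Z$.

By Chebyshev's inequality, the degree exceeds $\Delta$ with probability at most $\eta'/r$, provided $N$ is large in terms of $\gamma_0$ and $\eta$. Summing over the $r$ words and then over directions, the measures of the light lines have expected sum at least $(1-\eta')N\pi$.

Two lines share at most one word. For large $N$, theorem 2 therefore splits the light lines into at most $(1+\eta')\Delta$ matchings. The matching of largest measure has expected measure at least
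$$\frac{1-\eta'}{(1+\eta')^2Z}\ge\frac{1-\eta}{Z}.\qquad\blacksquare$$

## 5 Contracting and coalescing flows

In this section $p\in(0,1)$ is fixed and $v=p(1-p)$. The vector $z$ is distributed according to the $p$-measure, and $|z|$ is its number of ones. No constant will depend on $p$.

**Flows.** A *flow of length $n$ with $s$ free coordinates* is a family of packings $(\mathcal P_y)_{y\in\mathbb Z}$ in $\{0,1\}^n$, all of whose subcubes have exactly $s$ free coordinates. The family may be random, independently of $z$. Probabilities and expectations include this randomness.

Suppose that $z$ lies in a subcube of $\mathcal P_y$. The *output* $F_y(z)$ is $y$ plus the number of fixed ones of this subcube. Let $D_y(z)$ be the number of ones of $z$ in its free coordinates, minus $ps$. Thus
$$F_y(z)=y+|z|-ps-D_y(z).\tag{4}$$
If $\mathcal P_y$ does not cover $z$, both quantities are undefined.

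We use three characteristics of a flow.

1) It *contracts $R$ to $r$* if $|y-y'|\le R$ implies $|F_y(z)-F_{y'}(z)|\le r$ whenever both outputs are defined. This must hold for every $z$ and every realization of the flow.
2) Its *loss* is $\sup_y\mathsf P[F_y(z)\text{ is undefined}]$.
3) Its *noise* is $\mathsf E\,U(z)+\sqrt{sv}$. Here $U(z)$ is the maximum of $|D_y(z)|$ over all $y$ for which it is defined, or zero if there are none.

Flows are *concatenated* by placing them on disjoint sets of coordinates, with independent randomness, and using each output as the next input. The subcubes of the resulting flow are the products of the subcubes encountered. For a fixed input these products are disjoint: at the first stage where two of them differ, they use distinct subcubes of the same packing. Loss and noise are subadditive under concatenation. Deleting subcubes does not increase noise.

**Contraction by a fixed factor.**

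**Lemma 4** *There is an absolute constant $C$, and for each integer $M\ge1$ a constant $C_M$, with the following property. For every integer $\rho\ge1$ and $R=2M\rho$, some flow contracts $R$ to $2\rho-2$, has loss at most $1/100$ and noise at most $C\sqrt M\,R$, and has length $n$ satisfying $nv\le C_MR^2$.*

**Proof:** Put $K=800M$ and $\theta=1/(800K)$. Let $s$ be the least integer with $\sigma=\sqrt{sv}\ge1600K\rho$. Then $\sigma\le1601K\rho$.

*The alphabet.* A block of $s$ coordinates with $w$ ones belongs to *bin* $\lfloor w/\rho\rfloor$. Let $\beta_j$ be the probability of bin $j\in\mathbb Z$. The binomial probabilities $b(w)$ are unimodal and at most $1/\sigma$. Therefore
$$\sum_j|\beta_{j+1}-\beta_j|\le\sum_w|b(w+\rho)-b(w)|\le2\rho/\sigma.\tag{5}$$

Call a bin *common* if its probability is at least a threshold $\zeta$. Merge all other bins into one letter $*$. We can choose $\zeta>0$, depending only on $M$, so that $\beta_*\le\theta$. Indeed, weights farther than $\sigma\sqrt{2/\theta}$ from the mean have total probability at most $\theta/2$, and the other weights meet a number of bins bounded in terms of $M$. Let $\Gamma$ consist of the common bins and $*$.

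*The targets.* We give each word $K$ targets $o_0,\dots,o_{K-1}$. Put
$$e(\xi)=\max_{0\le i<K}\beta_{\xi+i},\qquad Z=\sum_{\xi\in\mathbb Z}e(\xi)+K\theta .$$
By (5),
$$1\le Z\le1+2K\rho/\sigma+K\theta\le1+1/400.$$
Independently for each word, choose exactly one of the following instructions.

- Instruction $\xi\in\mathbb Z$ has probability $e(\xi)/Z$. For each $i$ such that bin $\xi+i$ is common, set $o_i=\xi+i$ with probability $\beta_{\xi+i}/e(\xi)$. Set all remaining targets to $\bot$.
- Instruction $(*,i)$, where $0\le i<K$, has probability $\theta/Z$. Set $o_i=*$ and all other targets to $\bot$.

For each $i$, the target $o_i$ equals a common bin $j$ with probability $\beta_j/Z$, and equals $*$ with probability $\theta/Z$. Moreover, if $i\ne i'$ and neither $o_i$ nor $o_{i'}$ is $\bot$, then both are common bins and
$$o_i-i=o_{i'}-i'.\tag{6}$$

*The packings.* Apply lemma 3 to each $o_i$, with $\eta=1/400$ and $\gamma_0=\min\{\zeta,\theta\}/2$. The number $N$ depends only on $M$.

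Regard $z\in\{0,1\}^{Ns}$ as a word of $N$ blocks. The preimage of a line is a disjoint union of subcubes, each with one free block and all other blocks fixed. We obtain packings $\mathcal Q_0,\dots,\mathcal Q_{K-1}$, each of expected measure at least $1-1/200$. If $\mathcal Q_i$ covers $z$, then the letter of the free block of $z$ is the target $o_i$ of its word.

*The flow.* Draw a shift $\omega$ uniformly from $\{0,\dots,K\rho-1\}$, and put $\hat y=(y+\omega)\bmod K\rho$. If $\hat y\ge K\rho-R$, let $\mathcal P_y$ be empty. Otherwise, let $\mathcal P_y=\mathcal Q_i$, where $i=\lfloor\hat y/\rho\rfloor$. The loss is at most $1/400+1/200<1/100$.

Suppose that $|y-y'|\le R$ and both outputs are defined. Then $y-y'=\hat y-\hat y'$. If $i=i'$, the two inputs use the same subcube, so the outputs differ by at most $\rho-1$. If $i\neq i'$, let $w,w'$ be the weights of the two free blocks. By (4), the outputs differ by
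$$(\hat y-\hat y')-(w-w').$$
By the definition of $i,i'$ and by (6), each bracket is within $\rho-1$ of $(i-i')\rho$. This proves the contraction.

Given any subcube, its free coordinates are independent. So each of the $K$ packings contributes at most $\sigma^2$ to $\mathsf EU^2$, and the noise is at most $(\sqrt K+1)\sigma$. Also $nv=N\sigma^2$. Since $\sigma\le1601\cdot400\,R$, both estimates follow. ■

The constant $C_M$ may be enormous. What matters is that the noise is only of order $\sqrt M\,R$.

**Recovery from loss.** Iterating lemma 4 contracts any range to zero, but the losses accumulate. To prevent this, we first make most of the loss recoverable.

**Lemma 5** *Suppose that a flow of length $n$ contracts $R$ to $0$, has loss at most $1/10$, and has noise at most $V$. For every $H>0$ there is a flow of length at most $2n$, noise at most $2V$, and loss at most $V/H$, which contracts $R$ to $R+2H$. Its subcubes are marked as normal or reserve so that:*

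*1) every input uses a reserve subcube with probability at most $1/10$;*

*2) inputs at distance at most $R$ that both use normal subcubes have equal outputs.*

**Proof:** Let the given flow have $s$ free coordinates. Append a spare block $z'\in\{0,1\}^s$. For input $y$, take the following subcubes.

- Normal subcubes are $S\times\{z'\}$, where $S\in\mathcal P_y$ and $\bigl||z'|-ps\bigr|\le H$.
- Reserve subcubes are $\{z\}\times\{0,1\}^s$, where $\mathcal P_y$ does not cover $z$ and $U(z)\le H$.

They are disjoint, and each has $s$ free coordinates. Properties 1) and 2) follow from the hypotheses.

By Markov's inequality, the loss is at most $(\mathsf EU+\sqrt{sv})/H\le V/H$. The new maximum of $|D_y|$ is at most $U(z)+\bigl||z'|-ps\bigr|$, so the noise is at most $2V$.

Consider two inputs at distance at most $R$. If both use reserve subcubes, their distance is unchanged. Suppose that one uses a normal subcube and the other a reserve subcube. The reserve subcube guarantees $U(z)\le H$, which gives $|D|\le H$ for the normal one. The normal subcube guarantees $\bigl||z'|-ps\bigr|\le H$, which gives $|D|\le H$ for the reserve one. By (4), the outputs differ by at most $R+2H$. ■

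**Coalescence.** We now combine three attempts at each scale. The use of triple redundancy goes back to von Neumann (1956). As in coupling from the past (Propp and Wilson, 1996), inputs that have met stay together.

**Theorem 6 (coalescence)** *There are absolute constants $M$ and $\Lambda$ such that, for every $j\ge1$, some flow contracts $R_j=2M^j$ to $0$, has loss at most $1/10$, and has length $n_j$ satisfying $n_jv\le\Lambda R_j^2$.*

**Proof:** Choose an integer $M\ge12$ such that $12C\sqrt M/(M-1)\le1/100$, and put $\Lambda=6C_M$. We prove the statement by induction, together with the noise bound
$$V_j=6C\sqrt M\,R_j.$$
For $j=1$, use lemma 4 with $\rho=1$.

Given the flow for $j$, apply lemma 5 with $H=(R_{j+1}-R_j)/2$. The result contracts $R_j$ to $R_{j+1}$, and its loss is at most
$$V_j/H=12C\sqrt M/(M-1)\le1/100.$$
Define a *round* to be the flow of lemma 4 with $\rho=M^j$, which contracts $R_{j+1}$ to $R_j$, followed by this flow. Concatenate three independent rounds. Delete all subcubes in which two or more rounds use a reserve subcube.

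Take two inputs at distance at most $R_{j+1}$ whose outputs are defined. Their distance is at most $R_{j+1}$ at the start of each round, and at most $R_j$ in its middle. Each input uses a reserve subcube in at most one round. Hence in some round both use normal subcubes. After that round their values are equal. They then use the same packings, so they remain equal.

Before the deletion, the loss is at most $6/100$. Given the preceding rounds, a round uses a reserve subcube with probability at most $1/10$. The deletion therefore adds at most $3/100$, and the total loss is below $1/10$.

Since $M\ge12$, the noise is at most
$$3\bigl(C\sqrt M\,R_{j+1}+2V_j\bigr)=(3+36/M)\,C\sqrt M\,R_{j+1}\le V_{j+1}.$$
Finally,
$$n_{j+1}v\le3\bigl(C_MR_{j+1}^2+2\Lambda R_j^2\bigr)\le\Lambda R_{j+1}^2.\qquad\blacksquare$$

## 6 Tightness of Tuza's inequality

**Subcubes of one type.** If different inputs give the same output, their subcubes must have different numbers of fixed ones. After prescribing this number, we can therefore merge their packings without creating overlaps.

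**Theorem 7** *There is an absolute constant $c_0\in(0,1]$ such that, for every type $(q,t)\ne(0,0)$, there is a packing of at least $c_0G(q,t)$ subcubes of this type on at most $2(q+t)$ coordinates. In particular,*
$$c_0\,\frac{(q+t)^{q+t}}{q^q\,t^t}\le g(q,t)\le\frac{(q+t)^{q+t}}{q^q\,t^t}.$$

**Proof:** If $qt=0$, then $G=1$ and one subcube suffices. Otherwise put $p=q/(q+t)$, $v=p(1-p)$, and $\sigma^2=(q+t)v=qt/(q+t)$.

If $\sigma$ is below an absolute constant, use the $\binom{q+t}q$ points of weight $q$ in $\{0,1\}^{q+t}$ and apply (1). We may thus assume that $\sigma$ is large.

Choose the largest $j$ with $\Lambda R_j^2\le\sigma^2/2$. Then
$$R=R_j\ge\frac{\sigma}{M\sqrt{2\Lambda}}.$$
Take the flow of theorem 6, of length $n$ with $s$ free coordinates. It satisfies $nv\le\sigma^2/2$, so $n\le(q+t)/2$. Append $n'=q+t-(n-s)$ further coordinates.

Collect all subcubes $S\times\{z'\}$ that have exactly $q$ fixed ones, where
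$$S\in\mathcal P_y,\qquad 0\le y\le R,\qquad z'\in\{0,1\}^{n'}.$$
They have type $(q,t)$ and use $q+t+s\le2(q+t)$ coordinates.

These subcubes are disjoint. This is clear for a single $y$. Suppose that subcubes coming from $y\ne y'$ shared a point $(z,z')$. Both would have $q-|z'|$ fixed ones in the first $n$ coordinates. Then $F_y(z)-F_{y'}(z)=y-y'\neq0$, contrary to coalescence.

It remains to estimate their measure. Fix $y$, and let $w(S)$ be the number of fixed ones of $S\in\mathcal P_y$. The conditional mean of $|z|-pn$ on $S$ is $w(S)-p(n-s)$. By Jensen's inequality, for every realization of the flow,
$$\sum_{S\in\mathcal P_y}\mathsf P(S)\bigl(w(S)-p(n-s)\bigr)^2\le nv\le\sigma^2/2.$$
So the subcubes with $|w(S)-p(n-s)|\le\sigma$ have expected total measure at least $9/10-1/2=2/5$.

For such a subcube, the required weight $|z'|=q-w(S)$ is within $\sigma$ of its mean $pn'$. The variance of $|z'|$ lies between $\sigma^2/2$ and $\sigma^2$. The local limit theorem for the binomial distribution is uniform in $p$ as the variance grows. It shows that the required weight has probability at least $1/(10\sigma)$.

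The expected measure of the whole packing is therefore at least
$$(R+1)\cdot\frac25\cdot\frac1{10\sigma}\ge\frac1{25M\sqrt{2\Lambda}}.$$
Fix a realization attaining this value. Each of its subcubes has measure $1/G(q,t)$, which gives the claim. ■

**Subcubes of different types.** A generalization bound involves many types at once. The next theorem is a converse to (2), analogous to the converse of Kraft's inequality for prefix codes.

**Theorem 8** *There is an absolute constant $c>0$ with the following property. Let $\mathcal T$ be a finite set of nonzero types, and let the numbers $\alpha_\tau\ge0$ satisfy*
$$\sum_{\tau\in\mathcal T}\alpha_\tau f_\tau(p)\le1\quad\text{for all }p\in[0,1].\tag{7}$$
*Then there is a random packing on at most $2\max_{\tau\in\mathcal T}|\tau|$ coordinates that has, in expectation, at least $c\,\alpha_\tau$ subcubes of each type $\tau\in\mathcal T$.*

**Proof:** For $|\tau|\ge4$, define the *scale* of $\tau$ as the power $u=2^i$ with $4u\le|\tau|<8u$. Divide these types into four groups according to $i\bmod4$. Let the types with $|\tau|\le3$ form a fifth group. It suffices to treat each group separately and then choose one of the five at random.

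The fifth group has at most nine types, and (7) at $p=1/2$ gives $\alpha_\tau\le8$ for each. A single subcube of a randomly chosen type suffices. Now fix one of the other groups.

*Typical prefixes.* Let $\tau=(q,t)$ have scale $u$. Put $p=p_\tau$ and $\sigma^2=up(1-p)$. Call a prefix $z\in\{0,1\}^u$ of weight $j$ *typical for $\tau$* if $|j-up|\le2\sigma$. Typical prefixes have $p$-measure at least $3/4$.

For a typical prefix, the integer $j$ is at most $q/4+\sqrt q$, and hence at most $q$. Similarly, $u-j\le t$. So $\tau'=(q-j,\ t-u+j)$ is a type, with $|\tau'|\ge3u$. Put $\hat p=(j+1)/(u+2)$. We claim that
$$f_{\tau'}(p)\ge e^{-2}/G(\tau'),\qquad f_\tau(\hat p)\ge e^{-400}/G(\tau).\tag{8}$$

Both estimates use the bound of relative entropy by the $\chi^2$-distance:
$$\ln\frac{f_\tau(p_\tau)}{f_\tau(x)}\le|\tau|\frac{(p_\tau-x)^2}{x(1-x)},\qquad 0<x<1.$$
For the first estimate, apply it to $\tau'$ and $x=p$. The right-hand side is
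$$\frac{(j-up)^2}{|\tau'|\,p(1-p)}\le\frac43.$$
If $p\in\{0,1\}$, then $p_{\tau'}=p$ and there is nothing to prove.

For the second estimate, note that $(u+2)|\hat p-p|\le2\sigma+1$. Since $\min\{j,u-j\}\ge\sigma^2-2\sigma$, we also have
$$(u+2)\,\hat p(1-\hat p)\ge\tfrac12\bigl(\min\{j,u-j\}+1\bigr)\ge\tfrac12\bigl(\max\{1,\sigma-1\}\bigr)^2.$$
As $2\sigma+1\le5\max\{1,\sigma-1\}$ and $|\tau|<8(u+2)$, the right-hand side for $\tau$ and $x=\hat p$ is at most $400$. This proves (8).

*The construction.* Put $c_1=e^{-402}c_0/4$. Process the scales of the group in increasing order. We arrange that each processed type has exactly $c_1\alpha_\tau$ subcubes in expectation, and that they fix only coordinates among the first $2|\tau|$.

At scale $u$, all earlier subcubes fix only coordinates among the first $u$, because successive scales differ by a factor of at least 16. Call a prefix of length $u$ *vacant* if these subcubes do not cover it. By (7), they have expected total $p$-measure at most $c_1\le1/2$, for every $p$. Hence, for each type $\tau$ of scale $u$, the prefixes that are both vacant and typical have expected $p_\tau$-measure at least $1/4$.

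Assign to each vacant prefix at most one type of scale $u$. A type $\tau$ for which the prefix is typical is chosen with probability $e^{-400}\alpha_\tau/G(\tau)$. These probabilities sum to at most one, by (8) and by (7) at $\hat p$.

If $\tau$ is chosen, fix the prefix and append the packing of type $\tau'$ from theorem 7. The resulting subcubes have type $\tau$ and use at most $u+2|\tau'|\le2|\tau|$ coordinates. They are disjoint from one another, from those with other prefixes, and from all earlier subcubes.

By (8), the appended packing has $p_\tau$-measure at least $c_0e^{-2}$. So the expected $p_\tau$-measure of the new subcubes of type $\tau$ is at least $c_1\alpha_\tau/G(\tau)$. Their expected number is thus at least $c_1\alpha_\tau$. Retain each with a suitable probability, depending only on $\tau$, to make this expectation exactly $c_1\alpha_\tau$. This completes the induction. ■

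## 7 Sharp bounds on the probability of overfitting

**Theorem 9 (optimality of the subsampling bound)** *There is an absolute constant $c>0$ such that, for all $L,\ell$ and every regular bound $T$,*
$$c\,W(T)\le Q(T)\le W(T).$$
*The lower bound is attained by an empirical risk minimizer that never makes a training error.*

**Proof:** The upper bound is theorem 1. Put $\tau_q=(q,T(q))$. By linear programming duality for (3), there are $\alpha_q\ge0$ such that
$$\sum_{q\in J}\alpha_qP_\ell(\tau_q)=W(T),\qquad\sum_{q\in J}\alpha_qP_m(\tau_q)\le1\quad\text{for }m\le\ell.\tag{9}$$

The inequalities also hold for $m>\ell$. Indeed, let $t=T(q)$ and $m\ge\ell$. Regularity gives $q(L-m)\le qk\le(m+1)t$. Therefore, as long as $P_m(q,t)>0$,
$$\frac{P_{m+1}(q,t)}{P_m(q,t)}=\frac{(m+1)(L-m-t)}{(m+1-q)(L-m)}\le1.$$
Once this probability vanishes, it stays zero.

Now average (9) over $m$ having the binomial distribution with parameters $L$ and $p$. The average of $P_m(\tau)$ is $f_\tau(p)$, so (7) holds. By regularity, $2|\tau_q|\le L$, and theorem 8 gives a random packing on $\mathbb X$. Keep only its subcubes of types $\tau_q$. By (9), some realization contains a uniform $\ell$-element sample with probability at least $c\,W(T)$. Fix this realization.

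For each subcube $[B,E]$, take a classifier whose set of errors is $E$. Add a classifier $a_0$ with no errors. If $X$ lies in $[B,E]$, let $\mu X$ be the corresponding classifier and put $\kappa X=B$. If $X$ lies in no subcube, put $\mu X=a_0$ and $\kappa X=X$.

The algorithm is well defined because the subcubes are disjoint. It makes no training errors. It is stable, since $X\in[B,E]$ and $B\subseteq Y\subseteq X$ imply $Y\in[B,E]$. On a subcube of type $\tau_q$ it has $q$ protective objects and exactly $T(q)$ test errors, so the bound fails there. ■

Thus every regular bound that holds for all stable algorithms with probability $1-\eta$ has a subsampling proof at confidence $1-\eta/c$. For a single value of $q$, the answer is explicit.

**Corollary 10** *Let $q,t\ge1$, $\,q/\ell\le t/k\le1$, and $2(q+t)\le L$. Let $Q(q,t)$ be the largest probability, over stable algorithms, of having $q$ protective objects and at least $t$ test errors. Then*
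$$c_0\sqrt{\frac{2\pi qt}{q+t}}\;h_L^{\ell,\,q+t}(q)\le Q(q,t)\le\sqrt{\frac{8qt}{q+t}}\;h_L^{\ell,\,q+t}(q).$$

**Proof:** By the preceding proof, $P_m(q,t)$ attains its maximum at some $m\le\ell$. This maximum is at least every binomial average, and hence at least $1/G(q,t)$. Putting all the weight in (3) on this $m$ gives $Q(q,t)\le G(q,t)P_\ell(q,t)$.

The algorithm built from the packing of theorem 7 gives $Q(q,t)\ge c_0G(q,t)P_\ell(q,t)$. It remains to use (1) and the identity $\binom{q+t}qP_\ell(q,t)=h_L^{\ell,q+t}(q)$. ■

To compare this with a hypergeometric tail, suppose that $t/k\ge2q/\ell$. Then the terms of $H_L^{\ell,q+t}(q)$, read downward from $q$, decrease by a factor of at least two. The tail is thus between $h_L^{\ell,q+t}(q)$ and twice that value. The worst-case probability exceeds it by a factor of order exactly $\sqrt{qt/(q+t)}$.

The effect also occurs for independent sampling. Fix $q\ge1$, $\ell$, and $q/\ell<\varepsilon<1/2$. Put $t=\lceil\varepsilon L\rceil$ and let $L\to\infty$. Then $\ell$ independent uniform draws are distinct with probability tending to one, and
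$$G(q,t)P_\ell(q,t)\longrightarrow\frac{q!\,e^q}{q^q}\binom\ell q\varepsilon^q(1-\varepsilon)^{\ell-q}.$$
The first factor is at least $\sqrt{2\pi q}$. So a factor of order $\sqrt q$ over the binomial probability is unavoidable there too.

## 8 Conclusion

For stable algorithms, the information that the number of protective objects carries about the test error is described by one linear program. Its value overestimates the worst-case failure probability by at most an absolute constant, for all sample sizes and all regular bounds. The hypergeometric tails of the model sets do not describe the worst case. The construction behind this also shows that Tuza's bound for weakly cross-intersecting systems has the correct order of magnitude.

Our constants are very small, and we have not determined the best ones. In particular, it remains open whether $g(q,q)/4^q$ converges, and whether it can approach one. The extremal algorithms have protective subsets whose size varies with the sample. Our lower bounds therefore concern the observed size, and do not exclude better bounds when the size is limited in advance on every sample.

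## References

B. Bollobás. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 16:447–452, 1965.

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *Conference on Learning Theory*, 2020.

S. Butler, M. T. Hajiaghayi, R. D. Kleinberg, and T. Leighton. Hat guessing games. *SIAM Journal on Discrete Mathematics*, 22(2):592–605, 2008.

M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3):1211–1230, 2008.

M. C. Campi and S. Garatti. Compression, generalization and learning. *Journal of Machine Learning Research*, 24, 2023. arXiv:2301.12767.

P. Frankl. An extremal problem for two families of sets. *European Journal of Combinatorics*, 3:125–127, 1982.

S. Hanneke and A. Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. In *Algorithmic Learning Theory*, 2021.

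J. Kahn. Asymptotically good list-colorings. *Journal of Combinatorial Theory, Series A*, 73:1–59, 1996.

G. Kalai. Intersection patterns of convex sets. *Israel Journal of Mathematics*, 48:161–174, 1984.

Z. Király, Z. L. Nagy, D. Pálvölgyi, and M. Visontai. On families of weakly cross-intersecting set-pairs. *Fundamenta Informaticae*, 117:189–198, 2012.

N. Pippenger and J. Spencer. Asymptotic behavior of the chromatic index for hypergraphs. *Journal of Combinatorial Theory, Series A*, 51:24–42, 1989.

J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9:223–252, 1996.

Zs. Tuza. Inequalities for two set systems with prescribed intersections. *Graphs and Combinatorics*, 3:75–80, 1987.

J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, pages 43–98. Princeton University Press, 1956.

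K. V. Vorontsov. Exact combinatorial bounds on the probability of overfitting for empirical risk minimization. *Pattern Recognition and Image Analysis*, 20(3):269–285, 2010.

K. V. Vorontsov, A. A. Ivahnenko, P. V. Botov, I. M. Reshetnyak, and I. O. Tolstikhin. Combinatorial generalization bounds. Manuscript, 2011.

A. Z. Wagner. Constructions in combinatorics via neural networks. arXiv:2104.14516, 2021.
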